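# Powering Gradients Changes the Exponent of a Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

GradPower replaces each coordinate $g_i$ of a stochastic gradient by $\operatorname{sign}(g_i)|g_i|^p$. We ask whether this entrywise map can speed up flat directions of the Hessian that are not aligned with the coordinates, and thereby change the exponent of a scaling law. We show that it can. For random ReLU features on the sphere $\mathbb S^d$, a powered single-example gradient is, after a scalar rescaling, an **unbiased gradient of a Sobolev loss** of order $(1-p)/2$. For a target of smoothness $s$, the infinite-width loss after $T$ steps has exact order
$$T^{-\min\{2s/(d+2+p),\;2-d/(d+2+p)\}},\qquad 0<p<2.$$
Training stalls at $p=0$ and $p=2$, and diverges for $p>2$. For targets of limited smoothness, $p<1$ beats SGD under every stable predetermined per-coordinate learning-rate schedule. The gain persists at nearly minimal width, so the compute-optimal exponent also improves. For radial features, powering multiplies the exponent by $2p/(1+p)$ in every dimension.

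## 1 Introduction

Wang et al. (2026a) found that applying
$$\varphi_p(z)=\operatorname{sign}(z)|z|^p$$
to every gradient entry lowers the loss in language model pre-training. They attribute the gain to faster progress along flat directions. Their analysis uses a coordinate with a small stochastic gradient as a proxy for such a direction.

The proxy is natural, because an entrywise map sees no correlations between parameters. If the residual $r$ and a feature $\phi_j$ are jointly Gaussian and centered, then $\mathbb E[r\varphi_p(\phi_j)]$ is a fixed multiple of $\mathbb E[r\phi_j]$. In Gaussian models, powering the features therefore acts on the mean update as a diagonal preconditioner. This leads to our question:

> *When the flat directions are spread over all coordinates, so that diagonal preconditioning cannot help, can GradPower still improve the exponent of the scaling law?*

The answer is yes. A ReLU feature has a kink of order $1$, and its $p$-th power has a kink of order $p$. The order of the kink determines how strongly an update responds to high frequencies, and high frequencies are the flat directions. With single-example SGD as the base optimizer, **our contributions** are as follows.

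- **Mechanism.** For the activation $\mathrm{ReLU}^\alpha$, we compute the spectrum of the powered update. Every representable mode is learned if and only if $|p-1|<1/\alpha$. In this window, frequency $k$ is reweighted by a factor of order $k^{\alpha(1-p)}$ (Section 3).

- **Scaling laws.** We find the loss exponent for every $p$ in the window. Lowering $p$ helps when the loss is dominated by unlearned signal, and raising $p$ helps when it is dominated by sampling noise (Section 4.1).

- **Separation from SGD.** We prove lower bounds against per-coordinate schedules and against adaptive scalar learning rates. GradPower beats them at nearly minimal width, and also with an ordinary constant learning rate in mean absolute error (Sections 4.2–4.4).

- **Extensions.** For radial features, the exponent nearly doubles for large $p$. For noisy mini-batches of any fixed size, the spectral gain survives in the linearized mean update (Section 5).

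**Notations.** The sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge1$, carries the uniform probability measure, with norms $\|\cdot\|_q$ and inner product $\langle\cdot,\cdot\rangle$. The projection onto spherical harmonics of degree $k$ is $P_k$. It has rank $N_k\asymp(1+k)^{d-1}$ and kernel $N_kG_k(x\cdot x')$, where $G_k$ is the Gegenbauer polynomial with $G_k(1)=1$. We set $\varphi_0=\operatorname{sign}$ and $z_+^0=\mathbf 1\{z>0\}$. Constants in $\lesssim$ and $\asymp$ may depend on fixed problem parameters, but not on time, width or frequency.

## 2 Related Works

**Powered gradients.** The transformation goes back to the Powerball method (Yuan et al., 2019; Zhou et al., 2020). Wang et al. (2026a) combine it with adaptive optimizers and compare upper bounds on gradient norms. We determine loss exponents and prove lower bounds for the unpowered competitor.

**Optimizers and scaling exponents.** For Gaussian data, Xiao et al. (2025) show that the preconditioning performed by signSGD is diagonal. Kim et al. (2026) obtain steeper compute-optimal slopes for signSGD with Gaussian features, through drift normalization and noise reshaping. Kunstner and Bach (2025) and Wang et al. (2026b) obtain gains from diagonal structure, and the latter report that rotating the features weakens the gain. Ferbach et al. (2025) improve exponents using momentum. Our mechanism differs from all of these: a memoryless entrywise map changes the spectral decay of the mean update in a way that no diagonal matrix can.

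**Kernels and frequency bias.** Malladi et al. (2023) derived the kernel of single-example signSGD, and Yang and Littwin (2023) treated general entrywise optimizers. Our kernel is the analogue for $\varphi_p$ of the first construction. Kernels with different forward and backward factors also arise for surrogate gradients (Eilers et al., 2024). Yu et al. (2023) control frequency bias by explicitly training on a Sobolev loss. We show that powering produces such a loss without derivatives or harmonic transforms.

**Technical tools.** The harmonic coefficients of $z_+^q$ are classical; see Bach (2017) for integer $q$. The signal-dominated and noise-dominated rates of kernel SGD are known (Berthier et al., 2020; Velikanov et al., 2023; Paquette et al., 2024). Theorem 4.1 applies that type of analysis to the new spectrum. Our finite-width proof adapts resolvent comparisons from Rudi and Rosasco (2017) and Fischer and Steinwart (2020).

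## 3 GradPower as Sobolev Training

**Setup.** Fix an integer $\alpha\ge1$ and let $\sigma_w(x)=(w\cdot x)_+^\alpha$. The model is $f_\theta=\sum_{j=1}^m\theta_j\sigma_{w_j}$. The hidden weights $w_j$ are frozen and, unless stated otherwise, independent and uniform on $\mathbb S^d$.

At step $t$ we draw a fresh uniform input $x_t$ with label $f^\star(x_t)$. Write $f_t=f_{\theta_t}$ and $r_t=f_t(x_t)-f^\star(x_t)$. The gradient of $r_t^2/2$ is $g_t=(r_t\sigma_{w_j}(x_t))_j$, and **SGDPower** is
$$\theta_{t+1}=\theta_t-\frac{\eta_t}{m}\varphi_p(g_t),\qquad\theta_0=0.\tag{1}$$
The loss is $L_t=\mathbb E\|f_t-f^\star\|_2^2$, with expectation over the inputs.

**The powered kernel.** Since $\varphi_p(ab)=\varphi_p(a)\varphi_p(b)$,
$$f_{t+1}=f_t-\eta_t\varphi_p(r_t)K_{p,m}(\cdot,x_t),\qquad K_{p,m}(x,x')=\frac1m\sum_j\sigma_{w_j}(x)\sigma_{w_j}(x')^p.\tag{2}$$
By *infinite width* we mean (2) with the limiting kernel $K_p(x,x')=\mathbb E_w[\sigma_w(x)\sigma_w(x')^p]$.

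Let $z$ be one coordinate of a uniform point of $\mathbb S^d$, and define
$$\mu_k(q)=\mathbb E[z_+^qG_k(z)],\qquad\lambda_k=\mu_k(\alpha)\mu_k(\alpha p),\qquad\gamma_p=d+1+\alpha(1+p).$$
The degrees that the model can represent form the set
$$\mathcal I=\{k:\mu_k(\alpha)\ne0\}=\{0,\dots,\alpha\}\cup\{\alpha+1,\alpha+3,\dots\}.$$

**Proposition 3.1 (spectrum).** *For $p\ge0$, we have $K_p(x,x')=\sum_k\lambda_kN_kG_k(x\cdot x')$. Moreover:*

1. *If $|p-1|<1/\alpha$, then $\lambda_k>0$ and $\lambda_k\asymp(1+k)^{-\gamma_p}$ for $k\in\mathcal I$.*
2. *If $|p-1|=1/\alpha$, then $\lambda_k=0$ for all $k\ge\min\{\alpha,\alpha p\}+2$.*
3. *If $|p-1|>1/\alpha$, then $\lambda_k<0$ for some $k$.*

The Hessian $H=(\langle\sigma_{w_i},\sigma_{w_j}\rangle)_{ij}$ has a constant diagonal. At infinite width its normalized eigenvalues are $\mu_k(\alpha)^2$, so its flat directions are the high-degree harmonics. Inside the window, powering multiplies the rate of degree $k\in\mathcal I$ by
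$$\omega_k=\frac{\mu_k(\alpha p)}{\mu_k(\alpha)}\asymp(1+k)^{\delta},\qquad\delta=\alpha(1-p)=\gamma_1-\gamma_p.$$

**The loss-scaled learning rate.** Powering changes both the direction and the length of a step. To isolate the direction, we mostly use
$$\eta_t=\eta\,|r_t|^{1-p},\tag{3}$$
taking no step when $r_t=0$. For $p=1$ this is a constant learning rate. At infinite width it is a fixed multiple of the Polyak step along $\varphi_p(g_t)$. Section 4.4 treats a constant $\eta_t$.

**Proposition 3.2 (Sobolev gradient).** *Let $|p-1|<1/\alpha$, and set $\|h\|_*^2=\sum_{k\in\mathcal I}\omega_k\|P_kh\|_2^2$. Suppose $f^\star\in L^2$ has degrees in $\mathcal I$ and $\|f^\star\|_*<\infty$. Then, for every width and all hidden weights,*
$$\mathbb E_x\big[|r|^{1-p}\varphi_p(g)\big]=\nabla_\theta\,\tfrac12\|f_\theta-f^\star\|_*^2.$$

The norm $\|\cdot\|_*$ is a Sobolev norm of order $\delta/2$. Both propositions are proved in Appendix A.

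## 4 Scaling Laws

For $s>0$, let $\mathcal F_s$ consist of the functions with degrees in $\mathcal I$ that satisfy
$$\sum_{j\ge k}\|P_jf^\star\|_2^2\le(1+k)^{-2s}\quad\text{for all }k\ge0.\tag{4}$$
A target has *smoothness exactly $s$* if the reverse inequality also holds up to a constant. The proofs for this section are in Appendix B.

### 4.1 The Exponent as a Function of the Power

**Theorem 4.1 (scaling law).** *Consider infinite-width SGDPower with the rule (3).*

1. *Let $|p-1|<1/\alpha$ and $0<\eta\le1/4$. Uniformly over $f^\star\in\mathcal F_s$,*
$$L_T\lesssim T^{-b(p)},\qquad b(p)=\min\Big\{\frac{2s}{\gamma_p},\ 2-\frac d{\gamma_p}\Big\}.$$
*Every target of smoothness exactly $s$ has $L_T\asymp T^{-b(p)}$.*
2. *If $|p-1|=1/\alpha$, every iterate is a polynomial of degree at most $\min\{\alpha,\alpha p\}+1$.*
3. *If $|p-1|>1/\alpha$, then $L_T$ grows exponentially for every $\eta>0$ and every nonzero target.*

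The first term of $b(p)$ comes from unlearned signal and decreases with $p$. The second comes from sampling noise and increases with $p$. They meet at $\gamma_p=s+d/2$. For ReLU, the best power under (3) is therefore
$$p^\star=s-2-d/2$$
when this lies in $(0,2)$. Otherwise the exponent improves toward the nearer endpoint. The choice $p=1$ is optimal for just one value of $s$. This parallels the observation of Wang et al. (2026a) that noisier regimes favor larger powers.

The sign direction $p=0$ lies outside the window. It learns only affine functions with ReLU features and diverges with squared ReLU features.

### 4.2 Lower Bounds for Learning-Rate Tuning

We first allow SGD a separate schedule for each parameter.

**Theorem 4.2 (diagonal preconditioning).** *Fix $\bar a<2$, a horizon $T$, any width and any hidden weights. Run $\theta_{t+1}=\theta_t-D_tg_t$ from zero, with any batch size. Suppose the $D_t$ are deterministic nonnegative diagonal matrices with $\lambda_{\max}(D_tH)\le\bar a$. Then there is $f^\star\in\mathcal F_s$ such that every deterministic convex combination $\hat f$ of $f_0,\dots,f_T$ satisfies*
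$$\mathbb E\|\hat f-f^\star\|_1\gtrsim T^{-s/\gamma_1},\qquad\text{and hence}\qquad\mathbb E\|\hat f-f^\star\|_2^2\gtrsim T^{-2s/\gamma_1}.$$
*If the $D_t$ may depend on the target, the same holds with $T$ replaced by $T\log(2m)$.*

Since (3) is adaptive, we also allow arbitrary adaptive scalar steps, including very large and negative ones.

**Theorem 4.3 (adaptive learning rates).** *Consider infinite width, $|p-1|<1/\alpha$ and $M\ge1$. For each $T$ there is $f^\star\in\mathcal F_s$ with the following property. Let $\eta_t\in\mathbb R$ depend arbitrarily on $f^\star,T,x_0,\dots,x_t$. If $\max_{t\le T}L_t\le ML_0$, then*
$$L_T\gtrsim(MT)^{-2s/\gamma_p}.$$

In the signal-dominated regime, (3) thus attains the best worst-case exponent among rules that keep the loss within a constant factor of its initial value. The case $p=1$ shows that no such rule lets SGD match a power $p<1$ in that regime.

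### 4.3 Finite Width and Compute

**Theorem 4.4 (nearly minimal width).** *Let $1-1/\alpha<p<1$ and $\delta/2<s<\gamma_1/2$. There are $\eta_0,C>0$ such that the following holds for the rule (3) with fixed $\eta\in(0,\eta_0]$. If $\beta\in(0,1)$ and*
$$m\ge C\,T^{d/\gamma_p}\log(2T/\beta),$$
*then, with probability at least $1-\beta$ over the hidden weights,*
$$\sup_{f^\star\in\mathcal F_s}L_t\lesssim(1+t)^{-2s/\gamma_p}\qquad\text{for all }t\le T.$$

Up to the logarithm, this width is needed merely to approximate $\mathcal F_s$ to the final accuracy.

**Corollary 4.5 (compute-optimal exponent).** *In this range of $p$ and $s$, let $\mathcal C=mT$. Every method in Theorem 4.2 with a target-independent schedule has worst-case loss $\gtrsim\mathcal C^{-2s/(d+\gamma_1)}$. With probability $0.99$ over the hidden weights, SGDPower attains worst-case loss $\lesssim(\mathcal C/\log\mathcal C)^{-2s/(d+\gamma_p)}$.*

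For ReLU, the compute exponent rises from $2s/(2d+3)$ to $2s/(2d+2+p)$.

### 4.4 Constant Learning Rates

The separation does not depend on the rule (3).

**Theorem 4.6.** *Let $1-1/\alpha<p<1$, $0<s<\gamma_p/2$ and $m\ge T^2\log(2T)$. Run (1) with $\eta_t\equiv T^{-(1-p)s/\gamma_p}$, and let $\hat f=\frac1T\sum_{t<T}f_t$. Uniformly over $f^\star\in\mathcal F_s$,*
$$\mathbb E\|\hat f-f^\star\|_{1+p}\lesssim T^{-s/\gamma_p},$$
*where the expectation includes the hidden weights.*

Since $\|\cdot\|_1\le\|\cdot\|_{1+p}$ and $\gamma_p<\gamma_1$, this is polynomially smaller than the lower bound of Theorem 4.2.

## 5 Extensions

The proofs for this section are in Appendix C.

### 5.1 Radial Features

For ReLU, the relative gain shrinks as $d$ grows. For radial features it is independent of $d$, and it comes from $p>1$.

Take the features $e^{-|x-w|^2/2}$ on $\mathbb R^d$. Integrating over the centers $w$ with Lebesgue measure and normalizing gives the powered kernel
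$$K_p(x,x')=\exp\Big(-\frac{p\,|x-x'|^2}{2(1+p)}\Big).$$
Let the inputs have a bounded density $\rho$ with $\int e^{-c|x|^2}\rho(x)^{-1}dx<\infty$ for every $c>0$. Laplace and Student densities qualify. The loss is measured in $L^2(\rho)$.

**Theorem 5.1.** *Let $f^\star(x)=e^{-|x|^2/(2\tau)}$ with $0<\tau\le1/2$. For every $p>0$, recursion (2) with this kernel and the rule (3), $0<\eta\le1$, satisfies*
$$\frac1T\sum_{t<T}L_t=T^{-\frac{2p}{1+p}\tau+o(1)},\qquad L_T\ge T^{-\frac{2p}{1+p}\tau-o(1)}.$$
*The lower bound also holds if $\eta$ varies adaptively within $[0,1]$.*

SGD has exponent $\tau$. The power $p=1.2$ gives $12\tau/11$, and the exponent tends to $2\tau$ as $p\to\infty$.

### 5.2 Influence of Batch Size

Return to ReLU features on the sphere. We now add independent standard Gaussian noise to the labels and power the *average* gradient of $B$ examples.

**Proposition 5.2.** *Let $\alpha=1$, $0<p<2$, and let $Y$ be a harmonic of degree $k\in\mathcal I$. At $f=f^\star+uY$, the expected infinite-width update with learning rate $\eta$ is $-\eta u\lambda_{k,B}Y+o(u)$ as $u\to0$, where*
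$$\lambda_{k,B}\ge2^{1-B}B^{1-p}\,\mathbb E|Z|^{1+p}\,\lambda_k>0,\qquad Z\sim N(0,1).$$

For fixed $B$ and $p<1$, these eigenvalues still decay polynomially more slowly than those of the Hessian. The guaranteed constant deteriorates quickly with $B$.

## 6 Conclusion

An entrywise power can precondition directions that no coordinate reveals, and this can change both the data exponent and the compute exponent of a scaling law. The useful range of $p$ is determined by the activation.

Our convergence theorems concern frozen features, noiseless labels and single-example SGD. Proposition 5.2 covers only the linearized mean for mini-batches. Whether the exponent gain survives with Adam or with feature learning remains open, and we do not claim that it explains the gains measured in language models.

# Appendix

## A Proofs in Section 3

### A.1 Proof of Proposition 3.1

By the Funk–Hecke formula,
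$$(w\cdot x)_+^q=\sum_k\mu_k(q)N_kG_k(w\cdot x)\quad\text{in }L^2.\tag{5}$$
Parseval's identity in $w$ gives the expansion of $K_p$. In particular,
$$\sum_kN_k\lambda_k=K_p(x,x)\le1.\tag{6}$$

The density of $z$ is proportional to $W(z)=(1-z^2)^{d/2-1}$. For $k\ge1$, the standard Gegenbauer identities read
$$(2k+d-1)zG_k=(k+d-1)G_{k+1}+kG_{k-1},$$
$$[W(G_{k-1}-G_{k+1})]'=-(2k+d-1)WG_k.$$
Multiply the second by $z^{q+1}$ and integrate by parts on $[0,1]$. The boundary terms vanish. With the first identity, this gives
$$(q+1)(\mu_{k-1}-\mu_{k+1})=(k+d-1)\mu_{k+1}+k\mu_{k-1}.$$
Equivalently,
$$\mu_{j+2}(q)=\frac{q-j}{q+j+d+1}\,\mu_j(q),\qquad\mu_0(q),\ \mu_1(q)>0.\tag{7}$$
This yields the stated description of $\mathcal I$. For large $j$, the factor in (7) has modulus $1-(2q+d+1)/j+O(j^{-2})$. Hence $|\mu_k(q)|\asymp(1+k)^{-q-(d+1)/2}$ along any parity class in which no factor vanishes.

Now put $q=\alpha p$.

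1. Suppose $|q-\alpha|<1$ and $k\in\mathcal I$. Every integer $j$ used in (7) to reach $k$ differs from $\alpha$. Thus $q-j$ and $\alpha-j$ are nonzero and have the same sign. Positivity and the order of $\lambda_k$ follow.
2. Suppose $|q-\alpha|=1$. Then $\alpha$ and $q$ are integers of opposite parity. For $k\ge\min\{\alpha,q\}+2$, one of the two products in (7) contains a zero.
3. If $q>\alpha+1$, take $k=\alpha+3$. Then $\mu_k(q)>0>\mu_k(\alpha)$. If $q<\alpha-1$, take $k=\lfloor q\rfloor+3\le\alpha+1$. Then $\mu_k(\alpha)>0$, while $\mu_k(q)$ has exactly one negative factor and no zero factor. ∎

### A.2 Proof of Proposition 3.2

By (5) and (6), $\|\sigma_w\|_*^2=\sum_kN_k\lambda_k\le1$. If $h\in L^2$ has degrees in $\mathcal I$ and $\|h\|_*<\infty$, then
$$\langle\sigma_w,h\rangle_*=\sum_{k\in\mathcal I}\mu_k(\alpha p)(P_kh)(w)=\mathbb E_x[h(x)\sigma_w(x)^p].\tag{8}$$
Take $h=f_\theta-f^\star$ and $w=w_j$. The left side is the $j$-th partial derivative of $\frac12\|h\|_*^2$. The right side is $\mathbb E[|r|^{1-p}\varphi_p(g_j)]$. ∎

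## B Proofs in Section 4

Write $\gamma=\gamma_p$ and $\Delta_t=f_t-f^\star$. Inside the window, $K_p$ is a reproducing kernel with norm $\|h\|_K^2=\sum_{k\in\mathcal I}\|P_kh\|_2^2/\lambda_k$.

### B.1 Key Lemmas

**Lemma B.1.** *Let $1<a<2$ and $a'>0$. Suppose nonnegative real sequences satisfy*
$$L_t\le F_t+\sum_{j<t}R_{t-1-j}L_j,\qquad F_t\lesssim(1+t)^{-a'},\qquad R_t\lesssim(1+t)^{-a},\qquad\sum_tR_t\le\tfrac18.$$
*Then $L_t\lesssim(1+t)^{-b}$ with $b=\min\{a,a'\}$. The same holds on a finite time interval, with constants independent of its length.*

*Proof.* Summing the recursion gives $\sum_{j\le t}L_j\le\frac87\sum_{j\le t}F_j$. The terms with $j<(t-1)/2$ therefore contribute at most a constant times
$$(1+t)^{-a}\sum_{j\le t}(1+j)^{-a'}\lesssim(1+t)^{-b},$$
where we used $a>1$. Let $M_t=\max_{j\le t}(1+j)^bL_j$. The remaining terms contribute at most $\frac{2^b}{8}M_t(1+t)^{-b}$. Since $b<2$, we obtain $M_t\le C+M_t/2$. ∎

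For the next lemma, let $1-1/\alpha<p<1$. Let $\mathcal H_*\subset L^2$ be the Hilbert space of functions with degrees in $\mathcal I$ and finite norm $\|\cdot\|_*$. On this space define
$$\hat\Gamma h=\frac1m\sum_j\langle\sigma_{w_j},h\rangle_*\,\sigma_{w_j},\qquad\Gamma=\mathbb E\hat\Gamma.$$
Then $0\preceq\hat\Gamma\preceq I$. By (5) and (8), $\Gamma=\sum_k\lambda_kP_k$.

**Lemma B.2.** *Under the width condition of Theorem 4.4, with probability at least $1-\beta$,*
$$\Gamma+\kappa I\preceq2(\hat\Gamma+\kappa I)\qquad\text{for all }\kappa\ge1/(1+T).\tag{9}$$

*Proof.* We use Theorem 7.7.1 of Tropp (2015). Let $X_j\preceq I$ be independent centered symmetric matrices with $\sum_j\mathbb EX_j^2\preceq V$. Then, for $u\ge\|V\|^{1/2}+1/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge u\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+u/3}\Big).$$

It suffices to treat $\kappa=1/(1+T)$. Put
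$$\mathcal N=\sum_k\frac{N_k\lambda_k}{\lambda_k+\kappa}\asymp T^{d/\gamma}.$$
Let $z_j$ be the projection of $(\Gamma+\kappa I)^{-1/2}\sigma_{w_j}$ onto degrees at most $n$. Then $\|z_j\|_*^2\le\mathcal N$. The matrix $\Sigma=\mathbb E[z_j\otimes z_j]$ satisfies $\Sigma\preceq I$, $\operatorname{tr}\Sigma\le\mathcal N$ and $\|\Sigma\|\ge\lambda_0/(1+\lambda_0)$.

Apply the inequality with $X_j=\Sigma-z_j\otimes z_j$, $V=m\mathcal N\Sigma$ and $u=m/2$. For $C$ large, the failure probability is at most $C'\mathcal Ne^{-cm/\mathcal N}\le\beta$, uniformly in $n$. The failure events increase with $n$. Letting $n\to\infty$ gives $\Gamma-\hat\Gamma\preceq\frac12(\Gamma+\kappa I)$, which is (9). ∎

### B.2 Proof of Theorem 4.1

Under (3), $\Delta_{t+1}=\Delta_t-\eta\Delta_t(x_t)K_p(\cdot,x_t)$. For every $x$,
$$\langle P_k\Delta_t,K_p(\cdot,x)\rangle=\lambda_k(P_k\Delta_t)(x),\qquad\|P_kK_p(\cdot,x)\|_2^2=N_k\lambda_k^2.$$
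So $e_{k,t}=\mathbb E\|P_k\Delta_t\|_2^2$ obeys the exact recursion
$$e_{k,t+1}=(1-2\eta\lambda_k)e_{k,t}+\eta^2N_k\lambda_k^2L_t.\tag{10}$$
If $\lambda_k<0$, then $e_{k,1}>0$ and $e_{k,t+1}\ge(1+2\eta|\lambda_k|)e_{k,t}$. This proves part 3. Part 2 follows from (2) and Proposition 3.1.

For part 1, unroll (10) and sum over $k$. This gives $L_t=F_t+\sum_{j<t}R_{t-1-j}L_j$, where
$$F_t=\sum_k\|P_kf^\star\|_2^2(1-2\eta\lambda_k)^t,\qquad R_t=\eta^2\sum_kN_k\lambda_k^2(1-2\eta\lambda_k)^t.$$
By (6), $2\eta\lambda_k\le\frac12$ and $\sum_tR_t=\frac\eta2\sum_kN_k\lambda_k\le\frac18$.

Consider weights $u_k\ge0$ on $\mathcal I$ with $\sum_{j\ge k}u_j\lesssim(1+k)^{-\ell}$ for some $\ell>0$. Grouping degrees dyadically gives
$$\sum_ku_k(1-2\eta\lambda_k)^t\lesssim\sum_{i\ge0}2^{-\ell i}\exp(-ct2^{-\gamma i})\lesssim(1+t)^{-\ell/\gamma}.$$
If the tail bound is two-sided, the degrees $k\ge t^{1/\gamma}$ give a matching lower bound, because $(1-2\eta\lambda_k)^t\gtrsim1$ there.

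Apply this with $\ell=2s$ for $F_t$ and with $\ell=2\gamma-d$ for $R_t$. We obtain $F_t\lesssim(1+t)^{-2s/\gamma}$ and $R_t\asymp(1+t)^{-(2-d/\gamma)}$. Lemma B.1 proves the upper bound. The lower bound follows from $L_t\ge F_t+R_{t-1}L_0$. ∎

### B.3 Proof of Theorem 4.2

Write $\mu_k=\mu_k(\alpha)$. On $L^2$, define
$$A_th=\sum_j(D_t)_{jj}\langle\sigma_{w_j},h\rangle\sigma_{w_j}.$$
Its nonzero eigenvalues are those of $D_tH$, so $0\preceq A_t\preceq\bar aI$. Testing on the constant function gives $\mu_0^2\operatorname{tr}D_t\le2$.

The mean $\bar f_t=\mathbb Ef_t$ satisfies $\bar f_{t+1}=(I-A_t)\bar f_t+A_tf^\star$. For $0\le a<2$, completing the square gives
$$((1-a)u+ay)^2\le u^2+\frac a{2-a}y^2.$$
Apply this in an eigenbasis of each $A_t$ and sum over time. For a target $Y$ of degree $k$, we have $\langle\sigma_w,Y\rangle=\mu_kY(w)$, and therefore
$$\max_{t\le T}\|\bar f_t\|_2^2\le\frac1{2-\bar a}\sum_{t<T}\langle Y,A_tY\rangle=\frac{\mu_k^2}{2-\bar a}\sum_{t<T}\sum_j(D_t)_{jj}Y(w_j)^2.\tag{11}$$

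Let $Y$ be an isotropic Gaussian harmonic of degree $k$ with $\mathbb EY(x)^2=1$. The right side of (11) has expectation $\lesssim T\mu_k^2$. Choose $k\in\mathcal I$ of order $T^{1/\gamma_1}$ so that this expectation is at most $1/4$. Since $\mathbb E\|Y\|_1=\sqrt{2/\pi}>3/4$ and $\mathbb E\|Y\|_2\le1$, some realization satisfies
$$\|Y\|_1-\max_{t\le T}\|\bar f_t\|_2>\tfrac14\|Y\|_2.$$
The means are linear in the target. Rescale $Y$ to a target $f^\star$ with $\|f^\star\|_2=(1+k)^{-s}$, so that $f^\star\in\mathcal F_s$. Jensen's inequality gives
$$\mathbb E\|\hat f-f^\star\|_1\ge\|f^\star\|_1-\|\mathbb E\hat f\|_2\ge\tfrac14(1+k)^{-s}.$$

For target-dependent schedules, bound the right side of (11) by $CT\mu_k^2\max_jY(w_j)^2$. This bound holds for all admissible schedules at once. Repeat the argument using $\mathbb E\max_jY(w_j)^2\lesssim\log(2m)$. ∎

### B.4 Proof of Theorem 4.3

Let $f^\star$ be a harmonic of degree $k\in\mathcal I$ with $L_0=\|f^\star\|_2^2=(1+k)^{-2s}$. Put $c_t=\eta_t\varphi_p(r_t)$.

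Integrating (2) over the sphere gives $\lambda_0|c_t|\le\|f_{t+1}-f_t\|_2$. The bound on the loss therefore implies
$$\mathbb Ec_t^2\le4ML_0/\lambda_0^2,\qquad\mathbb Ef_t(x_t)^2=\mathbb E\|f_t\|_2^2\le4ML_0.$$
By the reproducing property,
$$\|f_{t+1}\|_K^2-\|f_t\|_K^2=-2c_tf_t(x_t)+c_t^2K_p(x_t,x_t)\le f_t(x_t)^2+2c_t^2.$$
Hence $\mathbb E\|P_kf_T\|_2^2\le\lambda_k\mathbb E\|f_T\|_K^2\le C\lambda_kMTL_0$. Choose $k\asymp(MT)^{1/\gamma}$ so that this is at most $L_0/4$. The triangle inequality gives $L_T\ge L_0/4$. ∎

### B.5 Proofs of Theorem 4.4 and Corollary 4.5

Condition on (9), take $\eta\le1$, and let $\nu=\delta/\gamma\in(0,1)$.

**A smoothing estimate.** Since $\omega_k\lambda_k^\nu\asymp1$, we have $\|h\|_2^2\asymp\langle h,\Gamma^\nu h\rangle_*$. The map $A\mapsto A^\nu$ is operator monotone, so (9) gives
$$\|h\|_2^2\lesssim\langle h,(\hat\Gamma+\kappa I)^\nu h\rangle_*.$$
For $t\le T$, put $\kappa_t=1/(1+\eta t)$. For $u\in[0,1]$,
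$$(u+\kappa_t)^{1+\nu}(1-\eta u)^{2t}\le e^2(u+\kappa_t)^{1+\nu}e^{-2u/\kappa_t}\lesssim\kappa_t^{1+\nu}.$$
The spectral theorem now yields, with $C_0$ independent of $\eta$,
$$\|(I-\eta\hat\Gamma)^th\|_2^2\le C_0\,\kappa_t^{1+\nu}\langle h,(\hat\Gamma+\kappa_tI)^{-1}h\rangle_*.\tag{12}$$

**Decomposition.** Since $2s>\delta$, we have $f^\star\in\mathcal H_*$. Let $\xi_x=K_{p,m}(\cdot,x)$. By (8), $\mathbb E_x[h(x)\xi_x]=\hat\Gamma h$. Thus
$$\Delta_{t+1}=(I-\eta\hat\Gamma)\Delta_t-\eta\zeta_t,\qquad\zeta_t=r_t\xi_{x_t}-\hat\Gamma\Delta_t,$$
and the $\zeta_t$ are martingale differences. Unroll the recursion and bound each conditional variance by the corresponding second moment:
$$L_t\le\|(I-\eta\hat\Gamma)^tf^\star\|_2^2+\eta^2\sum_{j<t}\sup_x\|(I-\eta\hat\Gamma)^{t-1-j}\xi_x\|_2^2\,L_j.\tag{13}$$

**Signal.** By (9), (4) and dyadic summation,
$$\langle f^\star,(\hat\Gamma+\kappa I)^{-1}f^\star\rangle_*\le2\sum_{k\in\mathcal I}\frac{\omega_k\|P_kf^\star\|_2^2}{\lambda_k+\kappa}\lesssim\sum_{i\ge0}\frac{2^{(\delta-2s)i}}{2^{-\gamma i}+\kappa}\lesssim\kappa^{(2s-\delta)/\gamma-1}.$$
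The last step uses $0<2s-\delta<\gamma$. By (12), the first term of (13) is $\lesssim\kappa_t^{2s/\gamma}$.

**Noise.** Since $0\le\sigma_w\le1$, Cauchy–Schwarz gives $\langle\xi_x,h\rangle_*^2\le\langle h,\hat\Gamma h\rangle_*$. Taking $h=(\hat\Gamma+\kappa I)^{-1}\xi_x$ shows that $\langle\xi_x,(\hat\Gamma+\kappa I)^{-1}\xi_x\rangle_*\le1$.

By (12), the convolution kernel in (13) is at most $R_t=C_0\eta^2(1+\eta t)^{-1-\nu}$. Its sum is at most $C_0(\eta^2+\eta/\nu)$, which is at most $1/8$ when $\eta_0$ is small. Apply Lemma B.1 with $a=1+\nu=\gamma_1/\gamma$ and $a'=2s/\gamma<a$. This proves Theorem 4.4.

**Compute.** For some $k\asymp m^{1/d}$, the functions with degrees in $\mathcal I\cap[0,k]$ form a space of dimension greater than $m$. This space contains a function of norm $(1+k)^{-s}$ orthogonal to all $m$ neurons, and that function lies in $\mathcal F_s$. So every width-$m$ model has worst-case loss $\gtrsim m^{-2s/d}$. With Theorem 4.2, the worst-case loss of SGD is
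$$\gtrsim\max\{m^{-2s/d},T^{-2s/\gamma_1}\}\ge(mT)^{-2s/(d+\gamma_1)}.$$
For SGDPower, take $m\asymp T^{d/\gamma}\log(2T)$ in Theorem 4.4. ∎

### B.6 Proof of Theorem 4.6

Let $\varepsilon=T^{-s/\gamma}$, so the learning rate is $\eta=\varepsilon^{1-p}$. Put $h=\sum_{k<T^{1/\gamma}}P_kf^\star$. From (4) and $2s<\gamma$,
$$\|f^\star-h\|_2\le\varepsilon,\qquad\|h\|_K^2\lesssim T\varepsilon^2.$$

Using the actual finite-width residuals, define $\tilde f_0=0$ and $\tilde f_{t+1}=\tilde f_t-\eta\varphi_p(r_t)K_p(\cdot,x_t)$. Set
$$e_t=(\tilde f_t-f_t)(x_t)+(f^\star-h)(x_t),$$
so that $(\tilde f_t-h)(x_t)=r_t+e_t$. The reproducing property gives
$$\|\tilde f_{t+1}-h\|_K^2-\|\tilde f_t-h\|_K^2\le\eta\big(-2|r_t|^{1+p}+2|r_t|^p|e_t|+\varepsilon^{1-p}|r_t|^{2p}\big).$$
By Young's inequality,
$$|r|^p|e|\le\frac{p|r|^{1+p}+|e|^{1+p}}{1+p},\qquad\varepsilon^{1-p}|r|^{2p}\le\frac{2p|r|^{1+p}+(1-p)\varepsilon^{1+p}}{1+p}.$$
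The net coefficient of $\eta|r_t|^{1+p}$ is $-2(1-p)/(1+p)<0$. Let $A=\frac1T\sum_{t<T}|r_t|^{1+p}$. Summing over $t$ gives
$$A\lesssim\varepsilon^{1+p}+\frac1T\sum_{t<T}|e_t|^{1+p}.$$

Let $\chi=\max_{i,j<T}|K_{p,m}(x_i,x_j)-K_p(x_i,x_j)|$. Hölder's inequality gives $|(\tilde f_t-f_t)(x_t)|\le\eta T\chi A^{p/(1+p)}$. This contributes a multiple of $(\eta T\chi)^{1+p}A^p$ to the right side. Absorbing $A^p$ by Young's inequality, we obtain
$$A\lesssim\varepsilon^{1+p}\big(1+(T\chi)^{(1+p)/(1-p)}\big)+\frac1T\sum_{t<T}|(f^\star-h)(x_t)|^{1+p}.$$

Conditionally on the inputs, Hoeffding's inequality gives
$$\mathbb P(T\chi>u)\le2T^2e^{-2mu^2/T^2}\le2^{2-2u^2}\qquad(u\ge1).$$
So each moment of $T\chi$ is bounded uniformly in $T$, and $\mathbb EA\lesssim\varepsilon^{1+p}$. Finally, $\mathbb EA=\frac1T\sum_{t<T}\mathbb E\|f_t-f^\star\|_{1+p}^{1+p}$, and Jensen's inequality completes the proof. ∎

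## C Proofs in Section 5

### C.1 Proof of Theorem 5.1

Put $v=(1+p)/(2p)>1/2\ge\tau$, and let $\mathscr F$ denote the Fourier transform. Up to positive constants,
$$\|h\|_K^2=\int|\mathscr Fh(\xi)|^2e^{v|\xi|^2}d\xi,\qquad\mathscr Ff^\star(\xi)=e^{-\tau|\xi|^2/2}.$$

**Upper bound.** Let $h$ keep the frequencies of $f^\star$ with $v|\xi|^2\le\log T$. Since $\rho$ is bounded,
$$\|h\|_K^2+T\|f^\star-h\|_{L^2(\rho)}^2\le T^{1-\tau/v+o(1)}.$$
Using $K_p(x,x)=1$ and $\eta^2\le\eta$,
$$\|f_{t+1}-h\|_K^2\le\|f_t-h\|_K^2-\eta(f_t-h)(x_t)^2+\eta(f^\star-h)(x_t)^2.$$
Summing and taking expectations yields
$$\frac1T\sum_{t<T}L_t\le T^{-\tau/v+o(1)},\qquad\mathbb E\|f_T\|_K^2\le T^{1-\tau/v+o(1)}.$$
The second bound also holds for adaptive $\eta\in[0,1]$.

**Lower bound.** Test against $\psi(x)=\exp(-|x|^2/(2\Lambda)+iRx_1)$, and put $v'=v\Lambda/(v+\Lambda)$. Gaussian integration and Cauchy–Schwarz give
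$$\Big|\int f^\star\psi\Big|^2\gtrsim e^{-\tau R^2},\qquad\Big|\int f_T\psi\Big|^2\lesssim e^{-v'R^2}\|f_T\|_K^2,$$
$$\Big|\int(f_T-f^\star)\psi\Big|^2\le\|f_T-f^\star\|_{L^2(\rho)}^2\int\frac{|\psi|^2}{\rho}.$$
The constants and the last integral are finite and independent of $R$. Therefore
$$e^{-\tau R^2}\lesssim L_T+e^{-v'R^2}T^{1-\tau/v+o(1)}.$$

Fix $\epsilon>0$. Take $R^2=(1+\epsilon)v^{-1}\log T$, and choose $\Lambda$ so large that $(1+\epsilon)(v'-\tau)>v-\tau$. The last term is then $o(e^{-\tau R^2})$, so $L_T\gtrsim T^{-(1+\epsilon)\tau/v}$ for large $T$. Since $\epsilon$ is arbitrary, this is the stated lower bound. Applying it to $T/2\le t<T$ gives the lower bound on the average. ∎

### C.2 Proof of Proposition 5.2

**Linearization.** Fix $w$ and the inputs $x_1,\dots,x_B$. The summed gradient at $w$ is Gaussian, with mean $u\sum_iY(x_i)\sigma_w(x_i)$ and variance $V=\sum_i\sigma_w(x_i)^2$. For $V>0$, the derivative of its expected sign-power at $u=0$ is
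$$\mathbb E|Z|^{1+p}\,V^{(p-1)/2}\sum_iY(x_i)\sigma_w(x_i).$$
For $V=0$ the gradient vanishes. We may differentiate under the expectation over the inputs, since $V\le B$ and $|\sum_iY(x_i)\sigma_w(x_i)|\le\|Y\|_\infty\sqrt{BV}$.

The law of $Q=\sum_{i\ge2}\sigma_w(x_i)^2$ does not depend on $w$. Put $F_Q(y)=y^{1/2}(y+Q)^{(p-1)/2}$, with $F_Q(0)=0$. Two applications of Funk–Hecke give
$$\lambda_{k,B}=B^{1-p}\,\mathbb E|Z|^{1+p}\;\mathbb E_Q\Big[\mu_k(1)\,\mathbb E_z\big[F_Q(z_+^2)G_k(z)\big]\Big].$$
The event $Q=0$ has probability $2^{1-B}$, and on it the bracket equals $\lambda_k$. It remains to show that the bracket is always nonnegative. This is clear for $k=0,1$, so let $k\ge2$ be even. By (7), $\mu_k(1)$ has sign $(-1)^{k/2-1}$.

**Positivity.** For $y$ in the upper half-plane, $\arg F_Q(y)$ lies between $\frac12\arg y$ and $\frac p2\arg y$, and hence in $(0,\pi)$. A nonnegative function on $(0,\infty)$ whose analytic extension preserves the upper half-plane is a complete Bernstein function (Schilling et al., 2012, Theorem 6.2). Since $F_Q(0+)=0$ and $F_Q(y)=o(y)$ at infinity, $F_Q$ is a positive mixture of the functions $1-e^{-ty}$, $t>0$.

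For each such function, evenness of $G_k$ and $\mathbb EG_k(z)=0$ give
$$\mathbb E\big[(1-e^{-tz_+^2})G_k(z)\big]=-\frac{e^{-t}}2\sum_{n\ge0}\frac{t^n}{n!}\,\mathbb E\big[(1-z^2)^nG_k(z)\big].$$
The function $(1-(w\cdot x)^2)^n$ is a positive multiple of the average of $(e\cdot x)^{2n}$ over unit vectors $e\perp w$. By Funk–Hecke, $\mathbb E[(1-z^2)^nG_k(z)]$ is thus a positive multiple of $\mu_k(2n)G_k(0)$. Here $\mu_k(2n)\ge0$ by (7), and $G_k(0)$ has sign $(-1)^{k/2}$. The displayed expectation therefore has the sign of $\mu_k(1)$, as required. ∎
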